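# Computation of Simultaneously Sparse and Low Rank Estimates: Tight Lower Bounds for Splitting Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimator of Richard, Savalle and Vayatis penalizes the squared Frobenius loss by $\tau\|S\|_*+\gamma\|S\|_1$. Either penalty alone requires one thresholding step. We determine how many steps their sum requires, for methods that start from the data and alternate arbitrary entrywise operations with arbitrary matrix algebra, including singular value shrinkage. For $n\times n$ matrices with $n\ge CT^4$, the best worst-case error after $T$ rounds is of order $\min(\tau\sqrt n,\gamma n)/T$. Exact evaluation takes $\Theta(n)$ rounds in the worst case. The incremental proximal descent used in the original experiments is at least quadratically slower than the optimum, for every schedule of step sizes in the usual range. The main tool is an exact copy of one-dimensional total variation inside the mixed penalty.

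## 1. Introduction

Sparsity and low rank are two of the main structural assumptions in matrix estimation, and each has a convex surrogate that is easy to use. The $\ell_1$-norm leads to thresholding of entries, and the trace norm to thresholding of singular values. The sum of the two was proposed in (Richard et al., 2012) for targets that have both structures, such as block-diagonal matrices. Its statistical limitations are studied in (Oymak et al., 2015). We study its computational cost. The algorithms of (Richard et al., 2012) alternate the two thresholding operations and pay for a singular value decomposition at every iteration.

Accelerated dual methods compute the proximal operator of such a sum with error $O(1/T)$ after $T$ iterations (Beck & Teboulle, 2014). This rate is optimal when the two functions are chosen by an adversary (Arjevani & Shamir, 2015; Woodworth & Srebro, 2016), and slow examples are known for individual splitting schemes (Davis & Yin, 2016). These results do not determine the cost for a fixed pair of penalties. For some pairs, one composition of the two proximal operators is already exact (Yu, 2013). Moreover, a method designed for matrices can use products, inverses and nonconvex shrinkage rules, which proximal oracle bounds do not cover.

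We show that, for the $\ell_1$-norm and the trace norm, these operations do not improve the worst-case rate in high dimension. We allow any amount of entrywise computation and any amount of matrix algebra, and count only the alternations between the two. The lower bound holds even if the operations are chosen with full knowledge of the solution. To our knowledge, it is the first lower bound on the number of alternations for this estimator.

Our notion of round corresponds to the walk refinement of (Lichter et al., 2019), a variant of the Weisfeiler–Leman algorithm. Related refinements are connected to semidefinite programming in (Qian & Morris, 2026). As in (Woodworth & Srebro, 2016), our main hard instance is a chain whose links belong alternately to the two functions. The new steps are to realize such a chain with these two fixed norms, and to prevent all the other operations from shortening it.

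Section 2 defines the class of methods. Sections 3 and 4 treat approximate and exact evaluation. Section 5 compares two algorithms with the lower bound, and Section 6 discusses the scope of the results. The longer proofs are in the Appendix.

## 2. Setup and motivations

### 2.1. Problem formulation and notations

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $\circ$ for the entrywise product, $J$ for the all-ones matrix, and $S_n^+$ for the positive semidefinite cone. Soft thresholding at level $\theta$ is denoted by $\mathrm{ST}_\theta$ for entries and by $\mathrm{SHR}_\theta$ for singular values.

Given $A\in\mathbb R^{n\times n}$ and $\tau,\gamma>0$, let $\widehat S$ minimize
$$F(S)=\tfrac12\|S-A\|_F^2+\tau\|S\|_*+\gamma\|S\|_1$$
over $\mathbb R^{n\times n}$, and let $\widehat S_+$ minimize $F$ over $S_n^+$. Up to a factor 2 in the parameters, these are the denoising and covariance estimators of (Richard et al., 2012). We have $S=\widehat S$ if and only if there are $Y,W$ with
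$$\begin{gathered}A=S+Y+W,\qquad \|Y\|_{op}\le\tau,\qquad \|W\|_\infty\le\gamma,\\ \langle Y,S\rangle=\tau\|S\|_*,\qquad \langle W,S\rangle=\gamma\|S\|_1.\end{gathered}\tag{1}$$
The smaller of the Lipschitz constants of the two penalties is
$$L=\min(\tau\sqrt n,\gamma n).$$

For a set $\mathcal X$ of matrices, let $\mathsf E(\mathcal X)$ be the smallest linear space that contains $\mathcal X$ and $J$ and is closed under $\circ$. Let $\mathsf M(\mathcal X)$ be the smallest linear space that contains $\mathcal X$ and $I$ and is closed under matrix products and transposition. The matrices *reachable in $T$ rounds* are defined by
$$\mathcal R_0(A)=\mathsf E(\{A,I\}),\qquad \mathcal R_T(A)=\mathsf E\big(\mathsf M(\mathcal R_{T-1}(A))\big).$$

### 2.2. Main examples

Every function on a finite set agrees with a polynomial. The definition therefore covers the following.

- *Entrywise steps.* The space $\mathsf E(\mathcal X)$ contains $\phi(X_1,\dots,X_s)$, applied entrywise, for all $X_i\in\mathcal X$ and every function $\phi$. Examples are soft and hard thresholding, reweighting and masking.

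- *Spectral steps.* The space $\mathsf M(\mathcal X)$ contains $\mathrm{SHR}_\theta(X)$, the pseudo-inverse of $X$ and the projection of $X$ onto $S_n^+$, for all $X\in\mathcal X$.

- *Thresholding methods.* Define $\mathcal R^{\rm th}_T(A)\subset\mathcal R_T(A)$ by the same recursion, starting from $A$ alone. Replace $\mathsf E$ by closure under linear combinations and all $\mathrm{ST}_\theta$, and $\mathsf M$ by closure under linear combinations and all $\mathrm{SHR}_\theta$. For the unconstrained problem, this space contains the $T$-th iterates of both algorithms of (Richard et al., 2012), with any step sizes, momentum or averaging.

## 3. Lower bound for approximate evaluation

Our main result involves the quantities $\tau\sqrt r$ and $\gamma\sqrt k$, which also govern the oracle inequality of (Richard et al., 2012).

**Proposition 1.** *There are absolute constants $c,C>0$ such that the following holds for all $\tau,\gamma>0$ and all positive integers $T$, $r\le n$ and $k\le n^2$.*

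*(a) If $\min(r,k/r)\ge CT^4$, there is a symmetric $A\in\mathbb R^{n\times n}$, of rank at most $r$ and with at most $k$ nonzero entries, such that every $S\in\mathcal R_T(A)$ satisfies*
$$\|S-\widehat S\|_F\ \ge\ \tfrac12\|\widehat S\|_F\ \ge\ c\,\frac{\min(\tau\sqrt r,\gamma\sqrt k)}{T}.$$

*(b) For $\mathcal R_T^{\rm th}(A)$ in place of $\mathcal R_T(A)$, the condition $\min(r,k/r)\ge CT^2$ suffices.*

*(c) If $n\ge CT^4$, there is a symmetric $A$ such that every $S\in\mathcal R_T(A)$ satisfies $\|S-\widehat S_+\|_F\ge c\gamma n/T$.*

Take $r=n$ and $k=n^2$. With the known upper bound recalled in Section 5.1, we obtain for $n\ge CT^4$
$$\frac{cL}{T}\ \le\ \sup_A\ \min_{S\in\mathcal R_T(A)}\|S-\widehat S\|_F\ \le\ \frac{2L}{T}.$$
The same holds for $\widehat S_+$, with $\gamma n$ in place of $L$. By strong convexity, the objective gap on the hard instance of (a) is at least $c^2L^2/(2T^2)$.

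The bound also concerns low accuracy. Relative error below $1/2$ can require $\Omega(n^{1/4})$ rounds, and $\Omega(\sqrt n)$ rounds for thresholding methods.

## 4. Exact evaluation

We next ask how long a closed formula for $\widehat S$ would have to be.

**Proposition 2.** *Let $\tau,\gamma>0$. For every $A\in\mathbb R^{n\times n}$ we have $\widehat S\in\mathcal R_{2n}(A)$. If $n\ge16T+32$, there is an $A$ with $\widehat S\notin\mathcal R_T(A)$.*

Thus no formula with $o(n)$ alternations of entrywise and spectral operations represents the estimator, even with coefficients depending on $A$. The lower bound adapts the twisted ladder construction of (Cai et al., 1992; Fürer, 2001). The upper bound follows quickly from (Lichter et al., 2019). It is an existence statement and does not supply an algorithm.

## 5. Algorithms

### 5.1. Accelerated dual descent

The following bound is the method of (Beck & Teboulle, 2014) applied to our problem. We include the argument to fix the constants.

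**Proposition 3.** *For every $A$ and $T\ge1$, accelerated projected gradient descent on the dual gives $S\in\mathcal R^{\rm th}_T(A)$ with $\|S-\widehat S\|_F\le2L/T$. For the constrained problem, it gives $S\in\mathcal R_T(A)$ with $\|S-\widehat S_+\|_F\le2\gamma n/T$.*

*Proof.* Of the two balls in (1), let $\mathcal K$ be the one of Frobenius radius $\rho=L$ and $\mathcal K'$ the other. For $\widehat S_+$, let $\mathcal K$ be the $\ell_\infty$ ball, $\rho=\gamma n$, and $\mathcal K'=\{Y:Y+Y^\top\preceq2\tau I\}$. Put
$$R(Y)=A-Y-P_{\mathcal K'}(A-Y),\qquad D(Y)=\tfrac12\|R(Y)\|_F^2,$$
where $P_{\mathcal K'}$ is the projection. The function $D$ is convex with 1-Lipschitz gradient $-R$. If $Y^*$ minimizes $D$ on $\mathcal K$, then $R(Y^*)$ is the estimator, by Moreau's decomposition.

After $j\ge1$ steps from zero, FISTA gives $D(Y_j)-D(Y^*)\le2\rho^2/(j+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4). Smoothness and the optimality of $Y^*$ give
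$$\tfrac12\|R(Y_j)-R(Y^*)\|_F^2\le D(Y_j)-D(Y^*).$$
Return $R(Y_{T-1})$, which uses at most $T$ spectral steps. For $T=1$, use $\|R(0)-R(Y^*)\|_F\le\rho$. $\square$

### 5.2. Incremental proximal descent

The experiments of (Richard et al., 2012) use their Algorithm 2. Without constraint, it reads
$$S_0=A,\qquad S_{t+1}=\mathrm{ST}_{\theta_t\gamma}\Big(\mathrm{SHR}_{\theta_t\tau}\big(S_t-\theta_t(S_t-A)\big)\Big),$$
where we allow the step size to vary. The gradient step is nonexpansive exactly when $0\le\theta_t\le2$.

**Proposition 4.** *There are absolute constants $c,C>0$ such that, for all $\tau,\gamma>0$, $T\ge1$ and $n\ge CT$, some symmetric $A$ satisfies*
$$\|S_T-\widehat S\|_F\ge cL/\sqrt T$$
*for every choice of $\theta_0,\dots,\theta_{T-1}\in[0,2]$.*

To guarantee error $\varepsilon L$ in all dimensions, this algorithm needs $\Omega(\varepsilon^{-2})$ singular value decompositions. Propositions 1 and 3 show that the optimal number of rounds is $\Theta(\varepsilon^{-1})$.

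## 6. Discussion

*Scope of the model.* Some restriction on the methods is necessary, since $A$ determines $\widehat S$. Our model excludes operations that break the symmetry between indices. These include random starting points, random sketches, coordinate updates and the choice of individual vectors in a repeated singular space. The results are not running time bounds for arbitrary algorithms.

*Typical inputs.* The hard matrices are highly symmetric, and our constants are large. Faster convergence on random data is compatible with the bounds.

*Remaining ranges.* We do not determine the optimal error for $n^{1/4}\ll T\ll n$, or for $\sqrt n\ll T$ in the case of thresholding methods. We prove that Proposition 1(a) is tight for $(r,k)=(n,n^2)$, and leave its tightness for general $(r,k)$ open.

## Appendix A. Total variation inside the mixed penalty

**Building blocks.** Let $q$ be a power of two, $G=\mathbb F_q^2$, $g=q^2$ and $n_0=g^2$. For $a\in G$, let $P_a$ be the $g\times g$ permutation matrix of translation by $a$. Let $\chi_b\in\{\pm1\}^G$, $b\in G$, be the characters of $G$, indexed so that $\chi_b\circ\chi_{b'}=\chi_{b+b'}$. Define
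$$B_{a,b}=P_a\otimes\chi_b\chi_b^\top\in\mathbb R^{n_0\times n_0}.$$
These matrices are symmetric and have constant row sums. They are pairwise orthogonal, with squared Frobenius norm $g^3$. They satisfy
$$B_{a,b}\circ B_{a',b'}=\mathbf 1\{a=a'\}B_{a,b+b'},\qquad B_{a,b}B_{a',b'}=g\,\mathbf 1\{b=b'\}B_{a+a',b}.\tag{2}$$
Also $J=\sum_aB_{a,0}$ and $gI=\sum_bB_{0,b}$.

**The graph.** Let $\Lambda$ be either $\{1\}$ (the *simple* case) or $\mathbb F_q\setminus\{0\}$ (the *spread* case), and put $m=|\Lambda|$. Fix $N\ge3$ with $16mN\le g$. This inequality holds if $n_0\ge(16N)^2$ in the simple case, and if $n_0\ge(16N)^4$ in the spread case.

Let $\Gamma$ be a union of $2p$ disjoint cycles of length $2N$. It has $|\Gamma|=4pN$ edges and as many vertices. Take $p$ maximal subject to $4m|\Gamma|\le g$, so that $m|\Gamma|\ge g/8$. Around each cycle, the vertices are alternately of type E, denoted $i$, and of type M, denoted $j$.

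**Labels.** In the simple case, choose distinct labels $a_i\in G$ and distinct labels $b_j\in G$. In the spread case, give every vertex $v$ two nonzero labels $a_v,b_v$ such that:

- the $a_v$ span distinct $\mathbb F_q$-lines, and so do the $b_v$;
- $a_j=a_i+a_{i'}$ if $j$ has neighbors $i,i'$;
- $b_i=b_j+b_{j'}$ if $i$ has neighbors $j,j'$.

To construct them, choose $\xi_i\in\mathbb F_q$ one at a time, and set $\xi_j=\xi_i+\xi_{i'}$ once both neighbors of $j$ have values. Let $U$ consist of zero and all values assigned so far. Choose the next value outside $U$ and outside $U+\xi_{i'}$ for the at most two assigned vertices $i'$ at distance two. This excludes at most $3|\Gamma|<q$ elements, and keeps all values distinct and nonzero. Since squaring is additive, $a_v=(\xi_v,\xi_v^2)$ has the required properties. Exchanging the types gives the $b_v$.

For a vector $x$ indexed by the edges, put
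$$\Phi(x)=\sum_{e=ij}x_e\sum_{\lambda\in\Lambda}B_{\lambda a_i,\lambda b_j}.$$
Then $\langle\Phi(x),\Phi(y)\rangle=mg^3\langle x,y\rangle$.

**Lemma 1.** *Writing $e,e'$ for the two edges at a vertex, we have*
$$\begin{aligned}\|\Phi(x)\|_1&=mg^3\sum_i\max(|x_e|,|x_{e'}|),&\|\Phi(x)\|_\infty&=\max_i(|x_e|+|x_{e'}|),\\ \|\Phi(x)\|_*&=mg^2\sum_j\max(|x_e|,|x_{e'}|),&\|\Phi(x)\|_{op}&=g\max_j(|x_e|+|x_{e'}|).\end{aligned}$$
*The map $\mathrm{ST}_\theta$ preserves the range of $\Phi$. It soft-thresholds $x_e+x_{e'}$ and $x_e-x_{e'}$ at level $\theta$ at every vertex of type E. The map $\mathrm{SHR}_{g\theta}$ does the same at every vertex of type M.*

*Proof.* The vertices of either type partition the edges into pairs. For one pair and one $\lambda$, write
$$x_eB+x_{e'}B'=(x_e+x_{e'})\tfrac{B+B'}2+(x_e-x_{e'})\tfrac{B-B'}2.$$
For type E, each matrix $(B\pm B')/2$ has $g^3/2$ nonzero entries, all equal to $\pm1$. The supports are disjoint as the vertex, $\lambda$ and the sign vary.

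For type M, these matrices have the form $P_a\frac{I\pm P_{a+a'}}2\otimes\chi_b\chi_b^\top$. Each is symmetric with $g/2$ nonzero singular values, all equal to $g$. Their ranges are mutually orthogonal.

All claims follow, using $|s+t|+|s-t|=2\max(|s|,|t|)$. $\square$

For $x\ge0$ we have $2\max(x_e,x_{e'})=x_e+x_{e'}+|x_e-x_{e'}|$. The mixed penalty is then a linear term plus a weighted total variation along the cycles. Set
$$\alpha=\gamma/2,\qquad\beta=\tau/(2g),\qquad\mu=\min(\alpha,\beta),\qquad\delta=\mu/N.$$
Number the edges of each cycle modulo $2N$, with vertex $t$ between edges $t$ and $t+1$.

**Lemma 2.** *Let $\hat x\ge0$ be constant on each cycle, and suppose that*
$$d_t=\hat x_t+\alpha+\beta+u_t-u_{t-1},\qquad |u_t|\le\mu.$$
*Then the estimator for the data $\Phi(d)$ is $\Phi(\hat x)$.*

*Proof.* Put $(w_t,w_{t+1})=(\alpha+u_t,\alpha-u_t)$ at vertices of type E, and $(y_t,y_{t+1})=(\beta+u_t,\beta-u_t)$ at vertices of type M. Then $w,y\ge0$ and $d=\hat x+w+y$. By Lemma 1, the matrices $W=\Phi(w)$ and $Y=\Phi(y)$ satisfy (1). $\square$

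We also record a consequence of $m|\Gamma|\ge g/8$:
$$\|x\|_2^2=\tfrac12|\Gamma|\delta^2\quad\Longrightarrow\quad\|\Phi(x)\|_F\ge\frac{g^2\delta}{4}=\frac{\min(\tau\sqrt{n_0},\gamma n_0)}{8N}.\tag{3}$$

## Appendix B. Proof of Proposition 1

**The instance.** Let $N=4T+3$. Mark edge $0$ in half of the cycles, and put
$$d_e=\alpha+\beta+2\mu\,\mathbf 1\{e\text{ is marked}\},\qquad A_0=\Phi(d).$$
On marked cycles, take $\hat x=\delta$ and $u_t=\mu-(t+\frac12)\delta$ for $0\le t<2N$. On the others, take $\hat x=u=0$. By Lemma 2 the estimator is $\Phi(\hat x)$, and (3) applies to $\hat x$.

**Propagation.** Measure distances around a cycle so that an edge and its endpoints are at distance one. Call an edge or vertex *$\ell$-far* if its distance from every marked edge exceeds $2\ell$. The edges at an $(\ell+1)$-far vertex are $\ell$-far. The endpoints of an $(\ell+1)$-far edge are $(\ell+1)$-far.

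In the spread case, let $\mathcal V_\ell$ be the space of matrices $\sum f(a,b)B_{a,b}$ satisfying four conditions:

1. $f(\lambda a,\lambda b)=f(a,b)$ for all $\lambda\ne0$.
2. If $a\ne0$ and $b\ne0$, then $f(a,b)=0$ unless $(a,b)$ is a multiple of $(a_i,b_j)$ for an edge $ij$, or of $(a_v,b_v)$ for a vertex $v$.
3. The coefficient $f(a_i,b_j)$ is the same for all $\ell$-far edges.
4. The triple $\big(f(a_v,b_v),f(a_v,0),f(0,b_v)\big)$ is the same for all $\ell$-far vertices of a given type.

The space $\mathcal V_0$ contains $A_0$, $I$ and $J$.

**Lemma 3.** *Both $\mathsf E(\mathcal V_\ell)$ and $\mathsf M(\mathcal V_\ell)$ are contained in $\mathcal V_{\ell+1}$.*

*Proof.* Consider an entrywise product of elements of $\mathcal V_\ell$ with coefficients $f_1,\dots,f_s$. By (2), its coefficients are the convolutions
$$f(a,\cdot)=f_1(a,\cdot)*\cdots*f_s(a,\cdot).$$
Condition 1 is preserved because multiplication by $\lambda$ is an automorphism of $G$.

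Condition 2 allows the support $\{0,b_j,b_{j'},b_i\}$ in row $a_i$, and the support $\{0,b_j\}$ in row $a_j$. It allows only $\{0\}$ in rows outside the lines spanned by the $a_v$. These sets are subgroups, so condition 2 is preserved.

Let $i$ be $(\ell+1)$-far. On $(0,b_j,b_{j'},b_i)$, row $a_i$ of each factor is a quadruple of the form $(z,x,x,w)$ that does not depend on $i$. Convolution on this four-element group preserves that property. This proves condition 3, and condition 4 for $f(a_i,b_i)$ and $f(a_i,0)$. The same argument on $\{0,b_j\}$ handles $f(a_j,b_j)$ and $f(a_j,0)$.

It remains to treat row zero. Partition the lines of $G$ into classes. For each type, the lines spanned by the $b_v$ with $v$ $\ell$-far form one class, and every other line forms its own class. Row zero of each factor is constant on the nonzero points of each class. The space of such functions contains the constants, and is spanned by $\mathbf 1_{\{0\}}$ and the sums $\sum_D\mathbf 1_D$ over the lines $D$ of a class. Since
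$$\mathbf 1_D*\mathbf 1_D=q\mathbf 1_D,\qquad\mathbf 1_D*\mathbf 1_{D'}=\mathbf 1_G\quad(D\ne D'),$$
this space is closed under convolution. (This is the classical amorphic association scheme of the affine plane.) Condition 4 follows for $f(0,b_v)$.

For matrix products, exchange $a$ with $b$ and exchange the two types. Transposition fixes every $B_{a,b}$. $\square$

Hence $\mathcal R_T(A_0)\subset\mathcal V_{2T+1}$.

For (b), use the simple case, and let $\mathcal V_\ell$ consist of the $\Phi(x)$ with $x$ constant on the $\ell$-far edges. Consider the $\Phi(x)$ with $x$ constant on the edges that meet an $(\ell+1)$-far vertex of type E. They form a space between $\mathcal V_\ell$ and $\mathcal V_{\ell+1}$, and by Lemma 1 every $\mathrm{ST}_\theta$ preserves it. Type M and $\mathrm{SHR}_\theta$ are treated in the same way. Hence $\mathcal R^{\rm th}_T(A_0)\subset\mathcal V_{2T+1}$.

**The error.** Every cycle has at least $2N-(4T+3)=N$ edges that are $(2T+1)$-far. A matrix $S\in\mathcal V_{2T+1}$ has a common coefficient $x$ on all of them. By orthogonality,
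$$\|S-\Phi(\hat x)\|_F^2\ge mg^3pN\big((x-\delta)^2+x^2\big)\ge\tfrac12mg^3pN\delta^2=\tfrac14\|\Phi(\hat x)\|_F^2.\tag{4}$$

**General dimensions.** Let $n_0$ be the largest power of 16 not exceeding $\min(r,k/r)$. For large $C$, it meets the size requirement of Appendix A. Put
$$\nu=\lfloor r/n_0\rfloor,\qquad s=\lfloor\max(1,\sqrt k/r)\rfloor,\qquad\Psi(X)=(I_\nu\otimes J_s\otimes X)\oplus0.$$
These choices give
$$\nu sn_0\le n,\qquad r/2\le\nu n_0\le r,\qquad k/128\le\nu s^2n_0^2\le k.$$
Build $A_0$ with the parameters $(\tau/s,\gamma)$, and let $A=\Psi(A_0)\in\mathbb R^{n\times n}$. It has the required rank and sparsity. Applying $\Psi$ to the matrices in (1) shows that $\widehat S=\Psi(\Phi(\hat x))$. Since $\Psi$ multiplies Frobenius norms by $s\sqrt\nu$, (3) gives the stated lower bound on $\|\widehat S\|_F$.

Both thresholding maps commute with $\Psi$, up to rescaling the threshold. Thus (4) proves (b).

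For (a), cut the indices into consecutive groups of size $n_0$ and leftover singletons. Let $[\mathcal X]$ consist of the matrices whose $n_0\times n_0$ blocks lie in $\mathcal X$ and whose other blocks are constant. Then
$$\mathsf E([\mathcal V_\ell])\subset[\mathsf E(\mathcal V_\ell)],\qquad\mathsf M([\mathcal V_\ell])\subset[\mathsf M(\mathcal V_\ell)].$$
The second inclusion holds because $\mathsf M(\mathcal V_\ell)$ contains $J$ and its members have constant row and column sums. Since $A,I\in[\mathcal V_0]$, we get $\mathcal R_T(A)\subset[\mathcal V_{2T+1}]$. Summing (4) over the nonzero blocks of $\widehat S$ proves (a).

**The semidefinite constraint.** Let $n_0$ be the largest power of 16 not exceeding $n$. Use the spread case with $\alpha=\beta=\mu=\gamma/2$, and keep $d,\hat x,u,w$ as above.

Fix a vertex $j$ of type M and $\lambda\in\Lambda$. Let $i,i'$ be the neighbors before and after $j$, and let $\hat x_j$ be the value of $\hat x$ on its cycle. Abbreviate
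$$P=P_{\lambda a_i},\quad P'=P_{\lambda a_{i'}},\quad Q=\chi_{\lambda b_j}\chi_{\lambda b_j}^\top,\quad\Pi_{\epsilon\epsilon'}=\tfrac12(I+\epsilon P)(I+\epsilon'P')\otimes Q.$$
As $j$, $\lambda$ and the signs vary, the matrices $\Pi_{\epsilon\epsilon'}$ and $B_{0,0}$ are positive semidefinite with mutually orthogonal ranges. With sums over $(j,\lambda)$, define
$$\begin{aligned}X&=\kappa B_{0,0}+\sum\hat x_j\Pi_{++},\\ Z&=\sum\big(\hat x_j\Pi_{--}+(\mu-u_j)\Pi_{+-}+(\mu+u_j)\Pi_{-+}\big),\\ W&=\Phi(w)+\gamma B_{0,0}+\gamma\sum PP'\otimes Q.\end{aligned}$$
Choose $\kappa>0$ so large that $X$ is entrywise positive on the support of $B_{0,0}$. Then $X,Z\succeq0$ and $XZ=0$.

The summands of $W$ have disjoint supports, which cover the support of $X$. On these supports, $X$ equals $\Phi(\hat x/2)$, is positive, and equals $\frac12\hat x_jPP'\otimes Q$, respectively. Hence $\|W\|_\infty=\gamma$ and $\langle W,X\rangle=\gamma\|X\|_1$. Expanding the products gives
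$$A_1:=X-Z+W=\Phi(d-\beta\mathbf 1)+(\kappa+\gamma)B_{0,0}+\sum\big((\gamma+\mu)PP'-\mu I\big)\otimes Q,$$
which belongs to $\mathcal V_0$.

Let $A=(A_1\oplus0)+\tau I\in[\mathcal V_0]$. On $S_n^+$ the trace norm equals the trace, so the relations above are the optimality conditions for $\widehat S_+=X\oplus0$. The edge coefficients of $X$ are $\hat x/2$. The computation in (4), followed by (3), gives for every $S\in\mathcal R_T(A)$
$$\|S-\widehat S_+\|_F\ge\tfrac14\|\Phi(\hat x)\|_F\ge\frac{\gamma n_0}{32N}.$$
This proves (c). $\square$

## Appendix C. Proof of Proposition 2

**Upper bound.** A strictly increasing chain of semisimple subalgebras of $\mathbb C^{n\times n}$ has at most $2n$ members (Lichter et al., 2019, Theorem 5). The algebras $\mathcal A_t=\mathsf M(\mathcal R_{t-1}(A))$ are closed under transposition, so their complexifications are semisimple. Therefore $\mathcal A_t=\mathcal A_{t+1}$ for some $t\le2n$. This space equals $\mathcal R_t(A)$ and is stable under both $\mathsf E$ and $\mathsf M$. It contains all the approximations of Proposition 3, hence their limit $\widehat S$.

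**Two instances.** Let $h_0,\dots,h_3\in\{\pm\frac12\}^4$ be the normalized characters of $\mathbb F_2^2$, with $h_0$ constant, and put $H_{ab}=h_ah_b^\top$. Let $\Omega$ be the eight positions where $H_{33}<0$. Then $H_{00}-H_{33}=\frac12\mathbf 1_\Omega$. The matrix $H_{11}-H_{22}$ is supported on $\Omega$ and has sum zero, while $H_{11}+H_{22}$ vanishes on $\Omega$.

Put $N=2T+4$, $\eta=\min(\gamma,\tau/2)$ and $\omega=\sqrt{\tau^2-\eta^2}$. For $\sigma=\pm$, define a block tridiagonal matrix $D^\sigma$, with $N\times N$ blocks, as follows. Start from
$$D_{tt}=(2\gamma+\tau)(H_{00}-H_{33}),\quad D_{t,t+1}=(4\gamma+\omega)H_{21},\quad D_{t+1,t}=-(4\gamma+\omega)H_{12}.$$
Then subtract $(\tau+\eta)H_{11}$ from $D_{11}$ and $\sigma(\tau+\eta)H_{22}$ from $D_{NN}$. Let $A^\sigma$ contain $D^\sigma$ in rows $1,\dots,4N$ and columns $4N+1,\dots,8N$, with zeros elsewhere. By (1), its estimator vanishes exactly when
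$$D^\sigma=Y+W\quad\text{for some }\|Y\|_{op}\le\tau,\ \|W\|_\infty\le\gamma.\tag{5}$$

For $\sigma=+$, take
$$W_{tt}=2\gamma(H_{00}-H_{33})-\eta(H_{11}+H_{22}),\quad W_{t,t+1}=4\gamma H_{21},\quad W_{t+1,t}=-4\gamma H_{12}.$$
Then $\|W\|_\infty=\gamma$. In the character basis, $D^+-W$ is a direct sum of scalars $\pm\tau$ and blocks $\left(\begin{smallmatrix}\eta&\omega\\-\omega&\eta\end{smallmatrix}\right)$. So (5) holds.

Suppose that (5) holds for $\sigma=-$. Then $\langle W_{tt},H_{00}-H_{33}\rangle\ge4\gamma$, which forces $W_{tt}=\gamma$ on $\Omega$. Hence $\langle W_{tt},H_{11}-H_{22}\rangle=0$. Writing $y_t^a=\langle Y_{tt},H_{aa}\rangle\in[-\tau,\tau]$, we obtain
$$y_1^2\ge\eta,\qquad y_t^1=y_t^2\quad(1<t<N),\qquad y_N^1\le-\eta.$$
In the character basis, $Y$ has the submatrix
$$\begin{pmatrix}y_t^2&\omega_1\\-\omega_2&y_{t+1}^1\end{pmatrix},$$
where $\omega_1,\omega_2\ge\omega$ because $\|H_{ab}\|_1=4$. Suppose that $y_t^2\ge\eta$. The first row and column have norm at most $\tau$, so $y_t^2=\eta$ and $\omega_1=\omega_2=\omega$. A row whose norm equals the operator norm is orthogonal to the other rows, so $y_{t+1}^1=\eta$. By induction $y_N^1=\eta$, a contradiction. Thus the estimator $\widehat S$ of $A^-$ is nonzero.

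**Propagation.** Let $u_t^a$ and $v_t^a$ be copies of $h_a$ on the $t$-th row group and the $t$-th column group of $D^\sigma$. Together with the leftover coordinate vectors, they form an orthonormal basis of $\mathbb R^n$. Partition this basis into the following parts:

- one part containing all $u_t^0$, all $v_t^0$ and the leftover vectors;
- the pairs $\{u_t^3,v_t^3\}$;
- the sets $U_t=\{u_t^2,v_{t+1}^1\}$ and $V_t=\{v_t^2,u_{t+1}^1\}$ for $0\le t\le N$, omitting undefined vectors.

For $K\subset\{0,\dots,N\}$, merge $U_t$ with $V_t$ for every $t\in K$. Let $\mathcal B(K)$ be the span of the matrices $\xi\xi'^\top$ with $\xi,\xi'$ in the same part. This space is stable under $\mathsf M$ and contains $J$. Also $A^\pm\in\mathcal B(\{0,N\})$.

In each block, entrywise products multiply characters. The pairs of characters allowed in a block form a subgroup, except possibly in the two blocks joining row group $t$ and column group $t$. There, $H_{00}$ and $H_{33}$ are always allowed, $H_{11}$ is allowed if $t-1\in K$, and $H_{22}$ is allowed if $t\in K$. Consequently $\mathsf E(\mathcal B(K))\subset\mathcal B(K')$, where $K'$ consists of $K$ and its neighbors. It follows that $\mathcal R_T(A^-)\subset\mathcal B(K)$ for a set $K$ that omits $t_0=T+2$.

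**Contradiction.** Suppose that $\widehat S\in\mathcal B(K)$. Let $O$ be the symmetric orthogonal matrix that negates the vectors of $V_t$ for $t>t_0$ and fixes the other basis vectors. Then $OA^-O=A^+$. The matrix $S'=O\widehat SO$ has the same trace norm as $\widehat S$.

It also has the same $\ell_1$-norm, since only two kinds of block can change. A block between consecutive positions has the form $xH_{00}+yH_{ab}$ with $\{a,b\}=\{1,2\}$, and its norm does not depend on the sign of $y$. In a block joining the two groups at a position $t>t_0$, the coefficients of $H_{11}$ and $H_{22}$ both change sign. For $t=t_0+1$, this uses that the coefficient of $H_{11}$ is zero. Such a change is a permutation of the rows of the block.

Using (1) for $A^-$ and (5) for $A^+$, we get
$$\|\widehat S\|_F^2+\tau\|\widehat S\|_*+\gamma\|\widehat S\|_1=\langle A^-,\widehat S\rangle=\langle A^+,S'\rangle\le\tau\|\widehat S\|_*+\gamma\|\widehat S\|_1.$$
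This contradicts $\widehat S\ne0$. $\square$

## Appendix D. Proof of Proposition 4

Use the simple case of Appendix A, with $N=\lceil5\sqrt T\rceil$ and $n_0$ the largest power of 16 not exceeding $n$. On every cycle put $z_t=\delta\cos(\pi t/N)$, and let
$$d=(\kappa+\alpha+\beta)\mathbf 1+z,\qquad A=\Phi(d)\oplus0,$$
with $\kappa>0$. The entries of $z$ sum to zero on each cycle, so their partial sums are at most $N\delta=\mu$ in absolute value. Lemma 2 gives $\widehat S=\Phi(\kappa\mathbf 1)\oplus0$.

By Lemma 1, all iterates have the form $\Phi(x)\oplus0$. Gradient steps do not increase $\|x-d\|_2$. Thresholding steps move $x$ by an amount bounded independently of $\kappa$ and of the schedule. We may therefore choose $\kappa$ so large that all sums $x_e+x_{e'}$ exceed the thresholds during the first $T$ iterations. Each thresholding step then subtracts a constant from $x$, and multiplies each difference $\Delta_vx=x_e-x_{e'}$ at a vertex of the relevant type by a factor in $[0,1]$.

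Let $x^\circ$ be $x$ minus its mean. Initially $x^\circ=z$. A gradient step multiplies $x^\circ-z$ by $1-\theta_t\in[-1,1]$. For $\rho\in[0,1]$, convexity gives
$$(\rho\,\Delta_vx-\Delta_vz)^2\le(\Delta_vx-\Delta_vz)^2+(\Delta_vz)^2.$$
So one iteration increases $\|x^\circ-z\|_2^2$ by at most
$$\tfrac12\sum_v(\Delta_vz)^2=2\sin^2\!\Big(\frac{\pi}{2N}\Big)\|z\|_2^2\le\frac{\|z\|_2^2}{4T}.$$
After $T$ iterations, $\|x-\kappa\mathbf 1\|_2\ge\|x^\circ\|_2\ge\frac12\|z\|_2$. Since $\|z\|_2^2=\frac12|\Gamma|\delta^2$, (3) gives
$$\|S_T-\widehat S\|_F\ge\frac{\min(\tau\sqrt{n_0},\gamma n_0)}{16N}\ge\frac{cL}{\sqrt T}.\qquad\square$$
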